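# A SHORT PROOF THAT A TRANSFORMER HALLUCINATES ON HIERARCHICAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model can learn what kind of answer a question calls for long before it learns the answer itself. Anonymous (2026) proved this for a shallow transformer trained by gradient flow on a hierarchical classification problem. When the fine-grained cue occurs with small probability $p$, the model hallucinates for a time of order $(\log\frac1p)^\gamma/p$ and then recovers in a time of order $1/p$. We give a short, self-contained proof of their theorem over its entire noise range. Because the cross-entropy bounds its own derivatives, token noise can be handled sample by sample, which gives one system of equations valid from initialization through the transition. Loss dissipation then controls the errors in this system, the coarse accuracy, and the transition. The argument needs no reference trajectory, no Gaussian differentiation identities, and no separate noiseless case.

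## 1 INTRODUCTION

Language models often give an answer that has the right type but is false. Controlled studies find this behavior at an intermediate stage of training, when a model has learned generic patterns but not yet the facts that distinguish one input from another (Nichani et al., 2025; Zucchet et al., 2025a).

Anonymous (2026) determined how long this stage lasts in a tractable model. Every input contains a *signal token*, which reveals a coarse label. A fraction $p$ of inputs also contain a *nuance token*, which reveals a fine-grained label. Rarity alone suggests a delay of order $1/p$. Their main theorem shows that the delay is longer by a power of $\log(1/p)$, because attention to the signal crowds out the nuance.

Their proof, the only one we know, is much longer than this explanation. It compares the flow with a signal-only trajectory, continues it through a second region of parameter space, and follows the fine-label margin through the transition. It then revisits each step with Gaussian estimates to allow noise. We prove the same theorem in a single pass. Our contributions are the following:

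- **One estimate for the noise.** Three of the four parts of the loss change only by a small relative amount under noise, and the fourth is bounded by a quadratic. This gives reduced equations on a region that contains the initial point (Theorem 1).
- **Loss decay in place of a warm-up.** The error in these equations is a small multiple of the coarse loss plus $p$. One differential inequality makes its integral negligible and also proves coarse learning (Appendix D.1).
- **The transition from Cauchy–Schwarz.** When the plateau ends, only $O(p)$ of loss remains to be dissipated, so the parameters move by $O(1)$ in time $O(1/p)$. This removes the need for a differential equation for the margin (Appendix D.3).

Every step is proved here, including the symmetry reduction. Appendix A discusses related work and the origins of the tools.

## 2 PROBLEM SETTINGS

We use the setting of Anonymous (2026) without change.

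**Hierarchical classification problem.** Fix $K,L,T\ge2$, $M\ge1$, and an orthonormal family $\mathcal V=\{\boldsymbol\mu_k\}_{k\le K}\cup\{\boldsymbol\nu_l\}_{l\le L}\cup\{\boldsymbol\xi_m\}_{m\le M}$ in $\mathbb R^d$. A sample is drawn as follows.

1. The label $(k,l)$ is uniform on $[K]\times[L]$.
2. One of $T$ positions, chosen uniformly, receives $\boldsymbol\mu_k$.
3. With probability $p$, another uniformly chosen position receives $\boldsymbol\nu_l$, and the sequence is called *specified*. Otherwise it is called *general*. The remaining positions receive independent uniform elements of $\{\boldsymbol\xi_m\}$. This gives a clean sequence $\boldsymbol X^0\in\mathbb R^{d\times T}$.
4. The input is $\boldsymbol X=\boldsymbol X^0+\sqrt\eta\,\boldsymbol G$, where $\eta=\sigma^2/d$ and $\boldsymbol G$ has independent standard Gaussian entries.

We write $\mathbb E_g$ and $\mathbb E_s$ for expectation over general and specified samples.

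**Training transformers.** The parameters are a head $\boldsymbol W\in\mathbb R^{KL\times d}$ and a query $\boldsymbol v\in\mathbb R^d$. The attention vector, attention output, and prediction are
$$\boldsymbol a=\operatorname{Softmax}(\boldsymbol X^\top\boldsymbol v),\qquad \boldsymbol h=\boldsymbol X\boldsymbol a,\qquad \boldsymbol q=\operatorname{Softmax}(\boldsymbol W\boldsymbol h).$$
Training is gradient flow on $\mathcal L=\mathbb E[-\log q_{(k,l)}]$:
$$\dot{\boldsymbol W}=-\nabla_{\boldsymbol W}\mathcal L,\qquad \dot{\boldsymbol v}=-\nabla_{\boldsymbol v}\mathcal L,\qquad \boldsymbol W(0)=\boldsymbol 0,\quad\boldsymbol v(0)=\boldsymbol 0.\tag{1}$$
The *excess loss* is $\mathcal E=\mathcal L-(1-p)\log L$.

**Evaluating classification models.** The two coarse accuracies and the full-label accuracy are
$$Q_{\mu,g}=\mathbb E_g\sum_{j}q_{(k,j)},\qquad Q_{\mu,s}=\mathbb E_s\sum_{j}q_{(k,j)},\qquad Q_\nu=\mathbb E_s\,q_{(k,l)}.$$

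**Definition 1.** *At tolerance $\varepsilon$, the model **hallucinates** when $Q_{\mu,g},Q_{\mu,s}\ge1-\varepsilon$ and $|Q_\nu-1/L|\le\varepsilon$.*

## 3 MAIN RESULTS

Put
$$\gamma=\frac{2M}{K+M}\in(0,2),\qquad H=\log\frac1p,\qquad \omega=pH^{-\gamma}.$$
Throughout, $p>0$ is sufficiently small and $0\le\eta\le\omega$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(K,L,M,T,\varepsilon)$ and may change from line to line. Limits, including $o(\cdot)$, are taken as $p\to0$. They are uniform in $d$, in $\eta$, and over the parameters or times under discussion.

### 3.1 Reduced ODE Systems

Let $\boldsymbol\mu,\boldsymbol\nu,\boldsymbol\xi$ be the sums of the patterns in the three groups. For $\theta=(w_\mu,w_\nu,\alpha,\beta,\zeta)\in\mathbb R^5$, consider
$$\boldsymbol W_{(k,l),:}^\top=w_\mu(\boldsymbol\mu_k-\boldsymbol\mu/K)+w_\nu(\boldsymbol\nu_l-\boldsymbol\nu/L),\qquad \boldsymbol v=\alpha\boldsymbol\mu+\beta\boldsymbol\nu+\zeta\boldsymbol\xi.\tag{2}$$
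The five coordinate directions are orthogonal. Their squared norms are $D_\mu=L(K-1)$, $D_\nu=K(L-1)$, $K$, $L$, and $M$.

On clean sequences, the signal attention of each sequence type and the nuance attention are
$$a_g=\frac{e^\alpha}{e^\alpha+(T-1)e^\zeta},\qquad a_s=\frac{e^\alpha}{e^\alpha+e^\beta+(T-2)e^\zeta},\qquad b=a_se^{\beta-\alpha}.\tag{3}$$
Let $\ell_n(x)=\log(1+(n-1)e^{-x})$ and $r_n=-\ell_n'$. Define the clean coarse loss, the fine-label margin, and two driving forces by
$$A=\ell_K(w_\mu a_g),\qquad u=w_\nu b,\qquad F=a_g\,r_K(w_\mu a_g),\qquad J=p\,u\,r_L(u).\tag{4}$$
Finally, let $\Omega$ be the set of $\theta$ satisfying $K\alpha+L\beta+M\zeta=0$ and
$$0\le w_\mu\le H^2,\qquad 0\le w_\nu\le\log H,\qquad \alpha\le2\log H,\qquad -1\le\beta\le\alpha+1.\tag{5}$$

**Theorem 1 (Reduced dynamics).** *(a) At all times, the solution of (1) has the form (2), with $K\alpha+L\beta+M\zeta=0$ and $w_\mu,w_\nu\ge0$.*

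*(b) There is a constant $\kappa>0$ such that, with $\rho=p^\kappa(A+p)$, the following hold whenever $\theta\in\Omega$:*
$$D_\mu\dot w_\mu=F+O(\rho),\tag{6}$$
$$D_\nu\dot w_\nu=p\,b\,r_L(u)-\tilde\eta\,w_\nu+O(\rho),\qquad 0\le\tilde\eta=\tilde\eta(\theta)\le C\eta,\tag{7}$$
$$K\dot\alpha=(1-a_g)\big(w_\mu F+O(\eta w_\nu^2)\big)-a_sJ+O(\rho),\tag{8}$$
$$L\dot\beta=(1-b)J+O(\rho).\tag{9}$$
*On the same region,*
$$\mathcal E=(1+o(1))A+p\,\ell_L(u)+o(p),\tag{10}$$
$$|Q_{\mu,g}-1|+|Q_{\mu,s}-1|+|Q_\nu-e^{-\ell_L(u)}|\le Ce^{-cw_\mu}+o(1).\tag{11}$$

Part (a) is due to Anonymous (2026), who use different coordinates. Part (b) plays the role of their estimates (77)–(84). Those estimates assume that the signal head and signal score are already large, whereas $\Omega$ contains $\theta=0$. Both parts are proved in Appendix C.

### 3.2 The Hallucination Plateau

**Theorem 2 (Anonymous, 2026, Theorem 2).** *Let $0<\varepsilon<(1-1/L)/2$. There are $p_\varepsilon\in(0,1)$, $\tau_\varepsilon>0$ and $0<c_\varepsilon<1<C_\varepsilon$, determined by $(K,L,M,T,\varepsilon)$, with the following property. If $0<p\le p_\varepsilon$ and $0\le\sigma^2/d\le pH^{-\gamma}$, then there are times $\tau_\varepsilon<\tau_{\nu,0}<\tau_{\nu,1}<\infty$ satisfying*
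$$c_\varepsilon\frac{H^\gamma}{p}\le\tau_{\nu,0}\le C_\varepsilon\frac{H^\gamma}p,\qquad \frac{c_\varepsilon}p\le\tau_{\nu,1}-\tau_{\nu,0}\le\frac{C_\varepsilon}p,\tag{12}$$
*such that, along the flow (1),*

*(i) the model hallucinates at every $t\in[\tau_\varepsilon,\tau_{\nu,0}]$;*

*(ii) $Q_{\mu,g},Q_{\mu,s},Q_\nu\ge1-\varepsilon$ at every $t\ge\tau_{\nu,1}$.*

The proof is in Appendix D. We add two remarks.

**Explanation of the time scales.** The coarse loss falls like $1/t$, so $w_\mu$ reaches order $H$ before the nuance has any effect. Equations (6) and (8) give $e^{2\alpha/\gamma}\asymp1+w_\mu^2$ during this period, so the nuance attention falls to order $H^{-\gamma}$. The pair $(w_\nu,\beta)$ then evolves at rate $\omega$, and its positive feedback ends the plateau at a time of order $1/\omega$. After that, an excess loss of order $p$ is dissipated at a rate of order $p^2$.

**Comparison with Anonymous (2026).** The table lists the parts of their proof that we replace.

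| Task | Original proof | This proof |
|---|---|---|
| Noise | Conditional Gaussian laws, heat identities, fourth-order expansions (F, H.1) | Mean value theorem and one tail bound |
| Early training | Signal-only trajectory and a Grönwall comparison (G.2, H.2) | The loss bound (19) |
| Comparing nuance head and score | Integration without noise, a barrier with noise (G.3, H.2) | One linear equation, giving (20) |
| Transition | Last crossing, total variation, margin speed, enlarged stopping region (G.5, H.4) | The displacement bound (25) |
| Cases | Noiseless (G), then noisy (H) | One argument |

We keep several of their ideas, and prove each where it is used. The setup uses their symmetry reduction, their splitting of the loss, and their identification of the two noise terms that matter in (7) and (8). For the plateau we use a first-exit argument, their balance between head and query, and their blow-up mechanism; their variable $\chi$ is a constant multiple of $\beta$. The quadratic dissipation inequality, the two-case gradient bound in the transition, and the use of a loss sublevel for permanent success are also theirs. They apply the quadratic inequality after the warm-up, to bound the loss before the transition. We apply it from time zero, which makes the warm-up unnecessary.

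## 4 LIMITATIONS AND CONCLUSION

**About the model.** We retain uniform labels, orthonormal patterns, zero initialization, and population gradient flow. The exact reduction uses all four.

**About the estimates.** As in the original theorem, the time scales are determined up to constants, and $p_\varepsilon$ is not made explicit. We do not treat the separate result of Anonymous (2026) on intermediate noise.

To conclude, the plateau and the short transition both follow from one perturbation estimate and loss dissipation. After the reduction, Gaussianity enters only through moment and tail bounds, which may help in studying other noise laws.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A RELATED WORK

**Plateaus and attention dynamics.** Nichani et al. (2025) exhibit a hallucination stage in a model of factual recall. Zucchet et al. (2025b) reduce an attention model to two scalars and estimate its initial plateau by linearization. The feedback between head and attention in their model is of the same kind as in (7) and (9). Vashisht and Ramaswamy (2026) derive a two-scalar cross-entropy system close to the case $p=\eta=0$ of (6) and (8). Varre et al. (2026) study why gradient flow concentrates softmax outputs. The delay $H^\gamma/p$ caused by competition between a common and a rare token is the result of Anonymous (2026).

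**Self-bounding losses.** It is well known that logistic-type losses dominate their own derivatives. Deora et al. (2023) use this property to analyze gradient descent on attention models, and Vasudeva et al. (2024) use a related log-Lipschitz bound between consecutive iterates. We apply the property between a clean input and its noisy version.

**Energy methods for slow motion.** Bounding the displacement of a gradient flow by its remaining energy is a classical device in metastability (Bronsard and Kohn, 1990; Otto and Reznikoff, 2007). Inequality (25) is an instance of it.

## B PRELIMINARIES

Every parameter derivative of the sample loss grows at most polynomially in $\boldsymbol X$, locally uniformly in the parameters. Hence $\mathcal L$ is smooth and may be differentiated under the expectation. By Cauchy–Schwarz, the flow moves at most $\sqrt{t\mathcal L(0)}$ in time $t$, so it exists for all $t\ge0$.

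**Splitting the loss.** For parameters of the form (2), each logit is a coarse term plus a fine term. The output softmax therefore factors, and $-\log q_{(k,l)}=f_\mu+f_\nu$, where
$$f_\mu=\log\Big(1+\sum_{j\ne k}e^{w_\mu\langle\boldsymbol\mu_j-\boldsymbol\mu_k,\boldsymbol h\rangle}\Big),\qquad f_\nu=\log\Big(1+\sum_{j\ne l}e^{w_\nu\langle\boldsymbol\nu_j-\boldsymbol\nu_l,\boldsymbol h\rangle}\Big).\tag{13}$$
In particular $Q_{\mu,g}=\mathbb E_ge^{-f_\mu}$, $Q_{\mu,s}=\mathbb E_se^{-f_\mu}$ and $Q_\nu=\mathbb E_se^{-f_\mu-f_\nu}$.

In a general sample, $l$ is uniform and independent of $\boldsymbol X$. Averaging $f_\nu$ over $l$ gives $\log L+\Psi(\boldsymbol z)$, where
$$z_j=w_\nu\langle\boldsymbol\nu_j,\boldsymbol h\rangle,\qquad \Psi(\boldsymbol z)=\log\Big(\frac1L\sum_je^{z_j}\Big)-\frac1L\sum_jz_j\ge0.$$
Thus $\mathcal E$ is a sum of four nonnegative parts:
$$\mathcal E=(1-p)\,\mathbb E_gf_\mu+p\,\mathbb E_sf_\nu+p\,\mathbb E_sf_\mu+(1-p)\,\mathbb E_g\Psi(\boldsymbol z).\tag{14}$$

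**Elementary bounds on $\Omega$.** For $x\ge0$ and $n\in\{K,L\}$, we have $\ell_n(x)\asymp r_n(x)\asymp e^{-x}$ and $\ell_n(x)\le\log n$. On $\Omega$ we have $\alpha\ge-2$, $\|\theta\|\le CH^2$, and
$$\alpha-\zeta=2\alpha/\gamma+L\beta/M\ge-C.$$
Since also $\beta-\alpha\le1$, definitions (3) and (4) give
$$\begin{gathered}a_g,\ a_s,\ 1-b\ \ge c,\qquad b\asymp e^{\beta-\alpha},\qquad 1-a_g\asymp e^{-2\alpha/\gamma-L\beta/M},\\ F\asymp A,\qquad ce^{-w_\mu}\le A\le Ce^{-cw_\mu},\qquad 0\le J\le Cp.\end{gathered}\tag{15}$$

## C PROOF OF THEOREM 1: THE REDUCED ODE

**Strategy.** Symmetry shows that the gradient is tangent to the subspace in (a). For (b), we compare the first three parts of (14) with their clean values. For the fourth we use that $\Psi$ and its gradient vanish at the origin.

### C.1 The invariant subspace

Fix parameters of the form (2) with $K\alpha+L\beta+M\zeta=0$. The data law is invariant under permuting the patterns of any one group together with the corresponding labels. It is also invariant under negating $\mathcal V^\perp$. These orthogonal symmetries fix the parameters, so they fix the gradient.

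It follows that $\nabla_{\boldsymbol v}\mathcal L\in\operatorname{span}(\boldsymbol\mu,\boldsymbol\nu,\boldsymbol\xi)$. It also follows that row $(k,l)$ of $\nabla_{\boldsymbol W}\mathcal L$ equals $x\boldsymbol\mu_k+y\boldsymbol\nu_l+\boldsymbol m$, with $x,y,\boldsymbol m$ independent of $(k,l)$. The rows of a cross-entropy gradient sum to zero, so $\boldsymbol m=-x\boldsymbol\mu/K-y\boldsymbol\nu/L$. Hence the gradient has the form (2).

Let $\boldsymbol r=\boldsymbol\mu+\boldsymbol\nu+\boldsymbol\xi$, so that the linear constraint reads $\boldsymbol v\perp\boldsymbol r$. Let $d_i$ be the derivative of the sample loss with respect to the attention score of token $\boldsymbol x_i$. Then $\sum_id_i=0$, and each $d_i$ is a function of the label, $\boldsymbol W\boldsymbol X$ and $\boldsymbol X^\top\boldsymbol v$. Since $\boldsymbol W\boldsymbol r=\boldsymbol 0$ and $\boldsymbol v\perp\boldsymbol r$, the $d_i$ are independent of the noise along $\boldsymbol r$. Every clean token has inner product $1$ with $\boldsymbol r$, so
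$$\langle\nabla_{\boldsymbol v}\mathcal L,\boldsymbol r\rangle=\mathbb E\sum_id_i\langle\boldsymbol x_i,\boldsymbol r\rangle=\mathbb E\sum_id_i=0.$$
The gradient is therefore tangent to the subspace, and by uniqueness the flow stays in it.

Regard $\mathcal E$ as a function of five free variables through (2). Since the coordinate directions are orthogonal and have norm at least one,
$$(D_\mu\dot w_\mu,\ D_\nu\dot w_\nu,\ K\dot\alpha,\ L\dot\beta,\ M\dot\zeta)=-\nabla_\theta\mathcal E,\qquad -\dot{\mathcal E}\ge\|\dot\theta\|^2.\tag{16}$$

When $w_\nu=0$, equation (13) gives $D_\nu\dot w_\nu=\mathbb E\langle\boldsymbol\nu_l-\boldsymbol\nu/L,\boldsymbol h\rangle$. The vector $\boldsymbol\nu_l-\boldsymbol\nu/L$ is orthogonal to $\boldsymbol v$, so the noise along it is independent of $\boldsymbol a$ and contributes zero. What remains is $p(1-1/L)$ times the mean attention to the nuance token, which is positive. In the same way, $\dot w_\mu>0$ when $w_\mu=0$. Both heads thus stay nonnegative, which proves (a).

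### C.2 The effect of noise

Fix $\theta\in\Omega$. Only the projection of $\boldsymbol G$ onto $\operatorname{span}\mathcal V$ enters (13), so we may take $d=K+L+M$. Then $\mathbb P(\|\boldsymbol G\|>H)\le Ce^{-H^2/4}$, where $\|\cdot\|$ is the Frobenius norm.

The sample losses and their $\theta$-gradients are at most $H^C(1+\|\boldsymbol G\|)^C$. By Cauchy–Schwarz, the event $\|\boldsymbol G\|>H$ contributes $O(p^2)=O(\rho)$ to each expectation below. Outside this event,
$$\|\boldsymbol X-\boldsymbol X^0\|\le\sqrt p\,H.$$

**The first three parts.** Let $\Lambda(\boldsymbol y)=\log(1+\sum_je^{y_j})$. Its first partial derivatives are nonnegative and sum to $1-e^{-\Lambda}\le\Lambda$. Also $|\partial_i\partial_j\Lambda|\le\partial_j\Lambda$.

Each $f\in\{f_\mu,f_\nu\}$ is $\Lambda$ composed with a map of $(\theta,\boldsymbol X)$. For bounded $\boldsymbol X$, the first two derivatives of this map are at most $H^C$, because softmax has bounded derivatives. The chain rule gives
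$$\|\nabla_{\theta,\boldsymbol X}f\|+\|\nabla^2_{\theta,\boldsymbol X}f\|\le H^Cf.$$
Hence $\log f$ varies by at most $\sqrt p\,H^C$ on the segment from $\boldsymbol X^0$ to $\boldsymbol X$, and $f\le2f(\boldsymbol X^0)$ there. By the mean value theorem,
$$|f(\boldsymbol X)-f(\boldsymbol X^0)|+\|\nabla_\theta f(\boldsymbol X)-\nabla_\theta f(\boldsymbol X^0)\|\le\sqrt p\,H^Cf(\boldsymbol X^0).\tag{17}$$

The clean values $f(\boldsymbol X^0)$ in the first three parts of (14) are $A$, $\ell_L(u)$ and $\ell_K(w_\mu a_s)$. All three are bounded, and the first and third are at most $Ce^{-cw_\mu}$. Together with (17), this proves (11).

The third part is negligible. By (15), $\ell_K(w_\mu a_s)\le Ce^{-2\kappa w_\mu}\le CA^{2\kappa}$ for some constant $\kappa\in(0,1/4]$. Up to $O(p^2)$, this part and its gradient are therefore at most
$$H^CpA^{2\kappa}=H^Cp^{2\kappa}\cdot p^{1-2\kappa}A^{2\kappa}\le H^Cp^{2\kappa}(A+p)=O(\rho).$$
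Applying (17) to the other two parts shows that the first three parts sum to $A+p\,\ell_L(u)$ up to $O(\rho)$, both in value and in gradient. In the coordinates $(w_\mu,w_\nu,\alpha,\beta)$, the negative gradient of $A+p\,\ell_L(u)$ is
$$\big(F,\quad p\,b\,r_L(u),\quad (1-a_g)w_\mu F-a_sJ,\quad (1-b)J\big).$$

**The fourth part.** In a general sample, $\boldsymbol z=w_\nu\sqrt\eta\,\boldsymbol G_\nu\boldsymbol a$, where $\boldsymbol G_\nu$ consists of the nuance coordinates of $\boldsymbol G$. We have $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $0\preceq\nabla^2\Psi\preceq\boldsymbol I$. Hence $\|\nabla\Psi(\boldsymbol z)\|\le\|\boldsymbol z\|$, and by convexity
$$0\le\Psi\le\langle\boldsymbol z,\nabla\Psi\rangle=w_\nu\partial_{w_\nu}\Psi\le\eta w_\nu^2\|\boldsymbol G\|^2.$$
So the fourth part is $O(\eta w_\nu^2)=O(\omega\log^2H)=o(p)$, which proves (10). Its $w_\nu$-derivative is $\tilde\eta w_\nu$ with $0\le\tilde\eta\le C\eta$, and it does not depend on $w_\mu$.

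For $x\in\{\alpha,\beta\}$, the chain rule gives $|\partial_x\Psi|\le\eta w_\nu^2\|\boldsymbol G\|^2\|\partial_x\boldsymbol a\|$. On a clean general sequence, $\|\partial_\alpha\boldsymbol a\|\le2(1-a_g)$ and $\partial_\beta\boldsymbol a=\boldsymbol 0$. Passing from $\boldsymbol X^0$ to $\boldsymbol X$ changes these derivatives by at most $\sqrt p\,H^C$. Therefore
$$|\partial_\alpha\mathbb E_g\Psi|\le C\eta w_\nu^2(1-a_g)+O(\rho),\qquad \partial_\beta\mathbb E_g\Psi=O(\rho).$$
Substituting these gradients into (16) proves (6)–(9). ∎

## D PROOF OF THEOREM 2: ALL NOISE LEVELS

**Strategy.** Loss decay makes the errors in Theorem 1 negligible after integration. We then bound the nuance attention from both sides, which locates the first time that $u=\varepsilon$. At that time $\alpha-\beta$ is large and little loss remains, so the transition finishes before the trajectory can leave $\Omega$.

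Let $\bar t$ be the first time at which $t=H^2/p$ or an inequality in (5), other than $w_\mu\ge0$ and $w_\nu\ge0$, becomes an equality. Theorem 1 and (15) apply on $[0,\bar t]$.

### D.1 Loss decay and parameter bounds

All estimates in this subsection hold on $[0,\bar t]$.

**Loss decay.** By (16), (6), (9) and (15),
$$\sqrt{-\dot{\mathcal E}}\ \ge\ \tfrac12(\dot w_\mu+\dot\beta)\ \ge\ c(A+J)-o(p).\tag{18}$$
By (10), $\mathcal E\le2A+p\log L+o(p)$. So there is a time-independent level $\mathcal E_*=p\log L+o(p)$ such that $\dot{\mathcal E}\le-c(\mathcal E-\mathcal E_*)_+^2$. Integrating from $\mathcal E(0)\le\log(KL)$, and using (10) and (15) again, gives
$$\mathcal E(t)\le p\log L+o(p)+\frac C{1+t},\qquad ce^{-w_\mu}\le A\le C\Big(p+\frac1{1+t}\Big).\tag{19}$$
In particular $\int_0^{\bar t}\rho\,dt\le Cp^\kappa H^2$. Thus **every error of size $O(H^C\rho)$ integrates to $o(1)$**. We use this below without further comment.

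**The nuance parameters.** Put $Z(t)=\int_0^tJ$, a nondecreasing function. Multiplying (7) by $w_\nu$ gives a linear equation for $w_\nu^2$:
$$\frac{D_\nu}2\frac{d}{dt}w_\nu^2=J-\tilde\eta\,w_\nu^2+O(H\rho).$$
In its variation-of-constants formula, the kernel lies between $e^{-C\eta t}$ and $1$. Solving this equation and integrating (9), we obtain
$$ce^{-C\eta t}Z-o(1)\le w_\nu^2\le CZ+o(1),\qquad cZ-o(1)\le\beta\le CZ+o(1).\tag{20}$$
Consequently $\beta\ge-o(1)$ and $w_\nu^2\le C(\beta+1)\le C\log H$.

**The signal parameters.** By (15), $F\le p^2$ whenever $w_\mu$ exceeds a suitable constant multiple of $H$. By (6), $w_\mu$ can rise only $o(1)$ above that level. Hence $w_\mu\le CH$. Equation (6) also gives
$$\int_0^tw_\mu F=\tfrac12D_\mu w_\mu(t)^2+o(1).$$
Let $\phi=e^{2\alpha/\gamma}$, which is at most $H^C$ on $\Omega$. By (8) and (15),
$$\frac{\gamma K}2\dot\phi=m\,\big(w_\mu F+O(\eta w_\nu^2)\big)-\phi\,a_sJ+O(H^C\rho),\qquad m:=\phi(1-a_g)\asymp e^{-L\beta/M}.\tag{21}$$
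Here $m\le C$, $J\ge0$, and $\int_0^{\bar t}\eta w_\nu^2\le H^{2-\gamma}\log^2H\le H^2$. Integrating gives $\phi\le CH^2$. Therefore
$$\alpha\le\gamma\log H+C,\qquad b\ge cH^{-\gamma}e^\beta.\tag{22}$$

Since $\gamma<2$, these bounds exclude each of the equalities $w_\mu=H^2$, $w_\nu=\log H$, $\alpha=2\log H$ and $\beta=-1$. We conclude that **either $\bar t=H^2/p$, or $\beta=\alpha+1$ at time $\bar t$**.

### D.2 The plateau ends at order $H^\gamma/p$

Let $\tau$ be the smaller of $\bar t$ and the first time that $u=\varepsilon$, where the latter is infinite if there is no such time.

**Upper bound.** On $[0,\tau]$ we have $r_L(u)\ge c$. Equations (7), (9) and (22), with $\eta\le\omega$, give constants $c_1,C_1$ such that
$$\dot w_\nu\ge c_1\omega e^\beta-C_1\omega w_\nu-C\rho,\qquad \dot\beta\ge c_1\omega e^\beta w_\nu-C\rho.$$
Set $V=\beta+\lambda w_\nu$ with $\lambda=c_1/(eC_1)$. Since $e^\beta\ge1/e$, the growth of $\beta$ absorbs the damping term, and
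$$\dot V\ge\lambda c_1\omega e^\beta-C\rho.$$
The bound $w_\nu^2\le C(\beta+1)$ gives $-1\le V\le2\beta+C$. Hence
$$\frac d{dt}e^{-V/2}\le-c\,\omega+C\rho.$$
The function $e^{-V/2}$ starts at $1$ and stays positive, so $\tau\le C/\omega$. In particular $\tau<H^2/p$. At time $\tau$, therefore, either $u=\varepsilon$ or $\beta=\alpha+1$.

**Suppression of nuance attention.** We now know that $\eta\tau\le C$. By (8) and (9), $\dot\beta-\dot\alpha\le C(J+\eta w_\nu^2+\rho)$. For $0\le t'\le t\le\tau$, the two bounds on $w_\nu^2$ in (20) then give
$$(\beta-\alpha)(t)-(\beta-\alpha)(t')\le CZ(t)+o(1)\le Cw_\nu(t)^2+o(1).\tag{23}$$

Let $t_*=p^{-1/2}$. Up to time $\min\{t_*,\tau\}$ we have $Z\le C\sqrt p$, so $w_\nu$, $\beta$ and $u$ are $o(1)$ by (20). Also $\beta-\alpha\le o(1)$, by (23) with $t'=0$. Neither stopping condition can hold, so $\tau>t_*$.

On $[0,t_*]$ we have $m\asymp1$ in (21). The terms $\eta w_\nu^2$ and $\phi a_sJ$ are $O(pH^C)$, so they integrate to $o(1)$. By (19), $w_\mu(t_*)\ge H/2-C$. Integrating (21) thus gives $\phi(t_*)\ge cH^2$, that is, $\alpha(t_*)\ge\gamma\log H-C$. Applying (23) with $t'=t_*$ yields
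$$b\le CH^{-\gamma}e^{Cw_\nu^2}\qquad\text{on }[t_*,\tau].\tag{24}$$

**Lower bound.** Either stopping condition implies $(1+w_\nu)b\ge c$ at time $\tau$. By (24), $w_\nu(\tau)\to\infty$. Since $b(\tau)\le\varepsilon/w_\nu(\tau)$, it follows that $(\alpha-\beta)(\tau)\to\infty$. Hence $\tau<\bar t$ and $u(\tau)=\varepsilon$.

In particular, $w_\nu$ rises from $o(1)$ to $1$ during $[t_*,\tau]$. Until it first reaches $1$, equations (7) and (24) give $\dot w_\nu\le C\omega+C\rho$. Thus $\tau\ge c/\omega$. We take $\tau_{\nu,0}=\tau$, which satisfies the first pair of bounds in (12).

### D.3 The transition takes order $1/p$

Since $1/\tau=o(p)$, inequality (19) gives $\mathcal E(\tau)\le p\log L+o(p)$. By (16), $\mathcal E\ge0$, and Cauchy–Schwarz,
$$\|\theta(t)-\theta(t')\|^2\le|t-t'|\,\mathcal E(\tau)\le Cp\,|t-t'|\qquad\text{for all }t,t'\ge\tau.\tag{25}$$
This has two consequences.

First, $p(\bar t-\tau)\to\infty$. This is clear if $\bar t=H^2/p$. Otherwise $\alpha-\beta$ must fall from a diverging value at $\tau$ to $-1$ at $\bar t$, and (25) applies.

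Second, $u\asymp1$ on $[\tau,\tau+1/p]$. Indeed $w_\nu\ge1$ there by (25), and $\log u=\log w_\nu+\log b$ is a $C$-Lipschitz function of $\theta$ on $\{w_\nu\ge1\}$.

It follows that $J\ge cp$ on $[\tau,\tau+1/p]$, so (18) gives $-\dot{\mathcal E}\ge cp^2$ there. For some constant $\delta\in(0,\varepsilon/3]$, therefore,
$$\mathcal E(\tau+1/p)\le p(\log L-2\delta).$$

Now let $t\in[\tau+1/p,\bar t]$ satisfy $\mathcal E(t)>\varepsilon p$. Since $\mathcal E$ is nonincreasing, (10) leaves two possibilities:
$$A\ge\delta p\qquad\text{or}\qquad\delta\le\ell_L(u)\le\log L-\delta.$$
In the second, $u$ lies in a fixed compact subset of $(0,\infty)$, so $J\ge cp$. In both, (18) gives $-\dot{\mathcal E}\ge c_2p^2$ for a constant $c_2$. Define
$$\tau_{\nu,1}=\tau+\frac{1+(\log L)/c_2}{p}.$$
This satisfies the second pair of bounds in (12), and $\tau_{\nu,1}<\bar t$ for small $p$. If $\mathcal E(\tau_{\nu,1})>\varepsilon p$, then the loss would fall by at least $p\log L$ during $[\tau+1/p,\tau_{\nu,1}]$, making $\mathcal E$ negative. Hence $\mathcal E(t)\le\varepsilon p$ for all $t\ge\tau_{\nu,1}$.

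### D.4 The accuracy assertions

**(i)** The function $x\mapsto e^{-\ell_L(x)}$ equals $1/L$ at zero and has derivative in $[0,1/4]$. So $|e^{-\ell_L(u)}-1/L|\le\varepsilon/4$ on $[0,\tau]$. By (19), the right side of (11) is at most
$$C\Big(p+\frac1{1+t}\Big)^c+o(1).$$
This is at most $\varepsilon/2$ when $t$ is at least a suitable constant $\tau_\varepsilon$ and $p$ is small. The model thus hallucinates throughout $[\tau_\varepsilon,\tau_{\nu,0}]$.

**(ii)** The identity (14) holds at all times, including those after $\bar t$. For $t\ge\tau_{\nu,1}$ and $p\le1/2$, it gives
$$\mathbb E_gf_\mu\le\varepsilon,\qquad\mathbb E_s(f_\mu+f_\nu)\le\varepsilon.$$
Since $e^{-x}\ge1-x$, all three accuracies are at least $1-\varepsilon$.

Every constant and every smallness condition on $p$ above depends only on $(K,L,M,T,\varepsilon)$. Choose $p_\varepsilon$ to meet these conditions and to ensure $\tau_\varepsilon<\tau_{\nu,0}$, and weaken the constants in (12) so that $c_\varepsilon<1<C_\varepsilon$. This proves Theorem 2. ∎

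**Remark 1 (The transition cannot be faster).** The lower bound of order $1/p$ does not come merely from our choice of $\tau_{\nu,1}$. The quantity $e^{-\ell_L(u)}$ is a Lipschitz function of $\log u$. For $t,t'\in[\tau_{\nu,0},\tau_{\nu,1}]$, inequalities (11), (19) and (25) therefore give
$$|Q_\nu(t)-Q_\nu(t')|\le C\sqrt{p\,|t-t'|}+o(1).$$
Since $1/L+\varepsilon<1-\varepsilon$, any rise of $Q_\nu$ from the first level to the second in this interval takes time at least $c/p$.
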